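\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\moscoTo}{\overset{\mathrm{M}}{\to}}
\newcommand{\weakto}{\overset{w}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Mosco convergence of nonconvex functions]{Moreau Envelopes and Mosco Convergence of Nonconvex Functions on Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\v{c}\'ak, Montag and Steidl proved that proper convex lower semicontinuous functions $f_n$ on a Hadamard space Mosco-converge to such a function $f$ as soon as their Moreau envelopes converge pointwise to those of $f$. We determine the spaces on which this implication survives when convexity is weakened, the limit $f$ remaining proper and lower semicontinuous.

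If $f$ is convex, quasiconvexity of the $f_n$ is always enough. If $f$ may be any nonnegative quasiconvex function, it is enough exactly when the space is asymptotically tree-like. On every other Hadamard space, including $\ell^2$, we construct a counterexample with three values. For convex $f$ and arbitrary $f_n$, the implication holds exactly when the space has a flat extension property. A Gromov hyperbolic Hadamard space has this property if and only if it is locally compact, and $L^2([0,1],X)$ has it if and only if the Hadamard space $X$ is a Hilbert space. Finally, replacing $d^2$ by $d^2e^{-1/d}$ gives envelopes that characterize the Mosco convergence of nonnegative quasiconvex functions on all Hadamard spaces.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Moreau envelopes reduce questions about variational convergence to questions about pointwise convergence. Their definition involves no convexity, and the associated proximal mappings are also used for quasiconvex minimization on Hadamard manifolds and Hadamard spaces \cite{QO,Pischke}. This paper asks how much convexity is needed for the envelopes to detect Mosco convergence.

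Let $(\HH,d)$ be a Hadamard space. The functions $f$ and $f_n$ below take values in $(-\infty,+\infty]$. We write $\dom f=\{f<+\infty\}$, and $\Gamma_0(\HH)$ for the class of proper convex lower semicontinuous (lsc) functions. A function is \emph{quasiconvex} if its sublevel sets are convex. Its \emph{Moreau envelopes} are
\begin{equation}\label{eq:moreau}
f_\lambda(y)=\inf_{w\in\HH}\Bigl\{f(w)+\tfrac1{2\lambda}d(y,w)^2\Bigr\},\qquad\lambda>0.
\end{equation}
\emph{Mosco convergence} $f_n\moscoTo f$ means that for every $x\in\HH$:
\begin{itemize}
\item[(M1)] $\liminf_n f_n(x_n)\ge f(x)$ for every sequence $x_n$ converging weakly to $x$;
\item[(M2)] $\limsup_n f_n(p_n)\le f(x)$ for some sequence $p_n\to x$.
\end{itemize}
We compare it with the following condition on the envelopes $f_{n,\lambda}$ of the $f_n$:
\begin{equation}\tag{E}\label{E}
f_{n,\lambda}(y)\to f_\lambda(y)\qquad\text{for all }y\in\HH\text{ and all }\lambda>0.
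\end{equation}
Our starting point is a known result.

\begin{theorem}\label{thm:known}
Let $\HH$ be a Hadamard space and $f,f_n\in\Gamma_0(\HH)$. Then $f_n\moscoTo f$ if and only if \eqref{E} holds.
\end{theorem}

For Hilbert spaces this is due to H.~Attouch \cite[Theorem 3.26]{Attouch}. On Hadamard spaces, J.~Jost \cite{Jost} took \eqref{E} as a definition. That Mosco convergence implies \eqref{E} was shown by K.~Kuwae and T.~Shioya \cite{KS} for nonnegative functions and by M.~Ba\v{c}\'ak \cite{bac15} in general. The converse is the main theorem of M.~Ba\v{c}\'ak, M.~Montag and G.~Steidl \cite[Theorem 3.2]{BMS}.

For nonnegative functions the first implication needs no convexity (Lemma~\ref{lem:easy}). The converse is different: it fails for quasiconvex functions, even in a Hilbert space.

\begin{example}\label{ex:hilbert}
Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. Fix $h>0$ and put $x_n=e_0+he_n$ and $c=1/(1+h^2)$. Let $f_n$ equal $0$ at the origin, $c$ on the rest of the segment $[0,x_n]$, and $1$ elsewhere. Let $f$ equal $0$ at the origin and $1$ elsewhere. With $a=\|y\|^2/(2\lambda)$ we have
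\[
f_\lambda(y)=\min\{a,1\},\qquad
f_{n,\lambda}(y)=\min\bigl\{a,\;c+\tfrac1{2\lambda}d(y,[0,x_n])^2,\;1\bigr\}.
\]
Since $d(y,[0,x_n])^2\ge\|y\|^2-c\langle y,x_n\rangle^2$, the lower limit of the middle term is at least $c+(1-c)a\ge\min\{a,1\}$. So \eqref{E} holds. But $x_n$ converges weakly to $e_0$, and $f_n(x_n)=c<1=f(e_0)$.
\end{example}

How far the theorem of \cite{BMS} can be improved turns out to depend on the geometry of $\HH$. The following table lists exactly the Hadamard spaces on which \eqref{E} implies $f_n\moscoTo f$. The limit $f$ is proper and lsc throughout.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & $f$ convex & $f$ quasiconvex, $f\ge0$\\ \hline
$f_n$ quasiconvex & all (Theorem~\ref{thm:drop}) & asymptotically tree-like (Theorem~\ref{thm:tree})\\
$f_n$ arbitrary & flat extension property (Theorem~\ref{thm:flat}) & locally compact (Corollary~\ref{cor:compact})
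\end{tabular}
\end{center}

The two intermediate conditions concern sequences $x_n$ that converge weakly to $x$ with $d(x,x_n)\to h$. For every $y$, the cluster points of $d(y,x_n)$ lie between
\[
\sqrt{d(x,y)^2+h^2}\qquad\text{and}\qquad d(x,y)+h.
\]
The space is asymptotically tree-like if the upper bound is always the limit. It has the flat extension property if, when $h>0$, the lower bound is nearly attained along approximate extensions of every geodesic ending at $x$. Thus $\mathbb R$-trees allow one relaxation of convexity and Hilbert spaces allow the other. The spaces $L^2([0,1],X)$ with Hadamard target $X$ allow neither, unless $X$ is a Hilbert space (Corollary~\ref{cor:L2}).

For quasiconvex sequences we also bound the amount by which (M1) can fail, with an optimal constant. Moreover, among a natural class of kernels that can replace $d^2/2$ in \eqref{eq:moreau}, we identify those that remove the failure.

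We now describe related work. In $\mathbb R^n$, the description of epi-convergence by envelopes is classical and needs no convexity \cite[Chapter 7]{RW}. G.~Beer, R.~T.~Rockafellar and R.~J.-B.~Wets \cite{BRW} describe the Mosco convergence of weakly lsc functions on separable Banach spaces through level sets. For convex sets in Banach spaces, J.~M.~Borwein and S.~Fitzpatrick \cite{BF} determine when convergence of distance functions implies Mosco convergence. The Hilbert space case of Theorem~\ref{thm:flat} comes down to approximating half-spaces by large balls, a familiar device in that theory, and we claim no novelty for that case. Our two geometric conditions resemble the Banach space properties $(m_1)$ and $(m_2)$ of N.~Kalton and D.~Werner \cite{KW}.

After \cite{BMS}, A.~B\"erd\"ellima \cite{Berdellima} deduced the Mosco convergence of convex functions from convergence of proximal mappings under additional conditions. M.~Muratori and G.~Savar\'e \cite{MS} relate convergence of envelopes to convergence of slopes and gradient flows in metric spaces, in a way that requires no weak topology. They also use nonquadratic kernels, scaled differently from ours. We know of no earlier determination of the Hadamard spaces on which \eqref{E} yields (M1) for nonconvex functions.

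\section{Preliminaries on Hadamard spaces and envelopes}\label{sec:prelim}

The facts stated without proof in this section can be found in \cite{b2014}. We write $[x,y]$ for the geodesic segment from $x$ to $y$, and $(1-t)x+ty$ for its point at distance $t\,d(x,y)$ from $x$. A \emph{Hadamard space} is a complete geodesic space in which
\begin{equation}\label{eq:cat}
d\bigl(z,(1-t)x+ty\bigr)^2\le(1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2
\end{equation}
for all $x,y,z$ and $t\in[0,1]$. Such a space satisfies
\begin{align}
d\bigl((1-t)x+ty,(1-t)v+tw\bigr)&\le(1-t)d(x,v)+t\,d(y,w),\label{eq:busemann}\\
d(x,v)^2-d(y,v)^2-d(x,w)^2+d(y,w)^2&\le2d(x,y)d(v,w).\label{eq:quad}
\end{align}
A decreasing sequence of nonempty bounded closed convex sets has nonempty intersection \cite[Proposition 2.1.16]{b2014}. Closed balls are denoted by $B_r(x)$.

A bounded sequence \emph{converges weakly} to $x$, written $x_n\weakto x$, if $x$ minimizes $\limsup_k d(\cdot,x_{n_k})^2$ for every subsequence. Every bounded sequence has a weakly convergent subsequence \cite[Proposition 3.1.2]{b2014}. By the Hopf--Rinow theorem, $\HH$ is therefore locally compact if and only if every weakly convergent sequence converges in the metric.

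\begin{lemma}\label{lem:opial}
If $x_n\weakto x$ and $d(x,x_n)\to h$, then for every $y\in\HH$,
\begin{equation}\label{eq:opial}
\liminf_n d(y,x_n)^2\ge d(x,y)^2+h^2.
\end{equation}
\end{lemma}

\begin{proof}
Pass to a subsequence along which $d(y,x_n)$ tends to its lower limit $m$. Comparing $x$ with $(1-t)x+ty$ and using \eqref{eq:cat} gives $h^2\le(1-t)h^2+tm^2-t(1-t)d(x,y)^2$. Subtract $h^2$, divide by $t$ and let $t\to0$.
\end{proof}

A \emph{kernel} is a convex function $\psi\colon[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$ and satisfies $\psi(r)/r\to0$ as $r\to0$ and $\psi(r)/r\to\infty$ as $r\to\infty$. A kernel is continuous, strictly increasing and superadditive. Until the end of Section~\ref{sec:tree} we fix a kernel, put
\[
f_\lambda(y)=\inf_{w\in\HH}\bigl\{f(w)+\tfrac1\lambda\psi(d(y,w))\bigr\},
\]
and understand \eqref{E} accordingly. Moreau envelopes correspond to $\psi(r)=r^2/2$.

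Let $Q(\HH)$ be the class of proper lsc quasiconvex functions $f$ such that $f\ge-A(1+d(o,\cdot))$ for some $A>0$ and $o\in\HH$. It contains $\Gamma_0(\HH)$; see \cite[Section 2.2]{b2014}. For $f\in Q(\HH)$ all envelopes are finite, $f_\lambda\le f$, and
\begin{equation}\label{eq:coercive}
f(w)+\tfrac1\lambda\psi(d(x,w))\ge f_1(x)+\bigl(\tfrac1\lambda-1\bigr)\psi(d(x,w)),
\end{equation}
where $f_1$ denotes the envelope with $\lambda=1$. Together with lower semicontinuity, this shows that $f_\lambda(x)\to f(x)$ as $\lambda\to0$.

The next lemma records what \eqref{E} gives for arbitrary sequences. Its first part follows Step~1 in the proof of \cite[Theorem 3.2]{BMS}.

\begin{lemma}\label{lem:free}
Let $f\in Q(\HH)$ and let $f_n$ be arbitrary functions satisfying \eqref{E}.
\begin{itemize}
\item[{\rm i)}] Condition {\rm(M2)} holds at every point.
\item[{\rm ii)}] If $d(x,x_n)\to h<\infty$ and $f_n(x_n)\to\ell\in[-\infty,+\infty]$, then
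\begin{equation}\label{eq:direct}
f_\lambda(y)\le\ell+\tfrac1\lambda\liminf_n\psi(d(y,x_n))\qquad(y\in\HH,\ \lambda>0).
\end{equation}
In particular, $\ell\ge f(x)$ if $h=0$ or if $x$ minimizes $f$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We may assume $f(x)<\infty$. For each fixed $\lambda$ we have $f_{n,\lambda}(x)<f(x)+\lambda$ for large $n$. Hence there are $\lambda_n\to0$ and points $p_n$ such that, for large $n$,
\[
f_n(p_n)+\tfrac1{\lambda_n}\psi(d(x,p_n))<f(x)+\lambda_n.
\]
Thus $\limsup_n f_n(p_n)\le f(x)$. Moreover, $(1/\lambda_n-1)\psi(d(x,p_n))\le f(x)+\lambda_n-f_{n,1}(x)$. The right-hand side has a finite limit, so $p_n\to x$.

ii) Use $x_n$ as a competitor in the infimum defining $f_{n,\lambda}(y)$. For the last assertion take $y=x$, and let $\lambda\to0$ in the first case and $\lambda\to\infty$ in the second.
\end{proof}

For the opposite direction we recall the standard argument; compare \cite[Proposition 5.12]{KS}.

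\begin{lemma}\label{lem:easy}
If $f_n\ge0$, $f$ is proper and $f_n\moscoTo f$, then \eqref{E} holds.
\end{lemma}

\begin{proof}
Condition (M2) gives $\limsup_n f_{n,\lambda}(y)\le f_\lambda(y)<\infty$. Choose $w_n$ attaining the infimum $f_{n,\lambda}(y)$ up to $1/n$. As $f_n\ge0$, these points are bounded for large $n$. Take a subsequence which realizes $\liminf_n f_{n,\lambda}(y)$ and along which $w_n\weakto w$. Condition (M1) applies to this subsequence, because the missing terms can be filled in with $w$. Combining it with \eqref{eq:opial} yields
\[
\liminf_n f_{n,\lambda}(y)\ge f(w)+\tfrac1\lambda\psi(d(y,w))\ge f_\lambda(y).\qedhere
\]
\end{proof}

\section{The liminf inequality for quasiconvex sequences}\label{sec:drop}

Let $f\in Q(\HH)$ and $x\in\HH$. Suppose that $f(x)<\infty$ and that the set $\{f<f(x)\}$ contains a point $p$ nearest to $x$. This set is convex, so $p$ is unique, and we define the \emph{drop} of $f$ at $x$ by
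\[
j_f(x)=f(x)-f(p).
\]
In all other cases we put $j_f(x)=0$.

If $j_f(x)>0$, then $f$ equals the finite constant $f(x)$ on $[p,x]\setminus\{p\}$ and jumps down at $p$. Consequently $j_f\equiv0$ if $f$ is convex, and also if $f$ is continuous along the geodesics in its domain.

\begin{theorem}\label{thm:drop}
Let $\HH$ be a Hadamard space, $\psi$ a kernel and $f\in Q(\HH)$. Let $f_n$ be quasiconvex functions satisfying \eqref{E}. Then
\begin{equation}\label{eq:drop}
\liminf_n f_n(x_n)\ge f(x)-j_f(x)\qquad\text{whenever }x_n\weakto x.
\end{equation}
In particular, $f_n\moscoTo f$ if $f$ is convex or continuous along the geodesics in its domain.
\end{theorem}

This contains \cite[Theorem 3.2]{BMS}. In Example~\ref{ex:hilbert} we have $j_f(e_0)=1$, and (M1) fails by $h^2/(1+h^2)$ with $h$ arbitrary. Hence, for Moreau envelopes, the term $j_f(x)$ in \eqref{eq:drop} cannot be multiplied by any constant smaller than $1$.

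The proof in \cite{BMS} uses a variational inequality for the proximal mappings of the $f_n$, which is not available here. The following lemma takes its place.

\begin{lemma}\label{lem:test}
Under the assumptions of Theorem~\ref{thm:drop}, let $x_n\weakto x$, $d(x,x_n)\to h$ and $f_n(x_n)\to\ell<+\infty$. For every $p\in\dom f\setminus\{x\}$ there is $\theta\in[0,1)$ such that
\begin{equation}\label{eq:test}
f_\lambda(y)\le\max\{f(p),\ell\}+\tfrac1\lambda\psi\bigl(\theta\,d(p,y)\bigr)\qquad(y\in[p,x],\ \lambda>0).
\end{equation}
If $d(p,x_n)\to d(p,x)+h$, one can take $\theta=0$.
\end{lemma}

\begin{proof}
Put $D=d(p,x)$. By Lemma~\ref{lem:free} there are $p_n\to p$ with $\limsup_n f_n(p_n)\le f(p)$. Let $q_n=(1-t)p_n+tx_n$. From \eqref{eq:cat} and \eqref{eq:opial} we get
\[
\limsup_n d(x,q_n)^2\le(1-t)D^2+th^2-t(1-t)(D^2+h^2)=(1-t)^2D^2+t^2h^2.
\]
For $t=D^2/(D^2+h^2)$ the right-hand side equals $\theta^2D^2$ with $\theta=h/\sqrt{D^2+h^2}<1$. If $d(p,x_n)\to D+h$, the bound improves to $((1-t)D-th)^2$, and we take $t=D/(D+h)$ and $\theta=0$ instead.

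Write $y=(1-s)p+sx$ and put $z_n=(1-s)p_n+sq_n$. By \eqref{eq:busemann},
\[
\limsup_n d(y,z_n)\le s\theta D=\theta\,d(p,y).
\]
Since $z_n\in[p_n,x_n]$, quasiconvexity gives $f_n(z_n)\le\max\{f_n(p_n),f_n(x_n)\}$. Use $z_n$ as a competitor for $f_{n,\lambda}(y)$ and apply \eqref{E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drop}]
By Lemma~\ref{lem:free} it suffices to prove \eqref{eq:drop}. After passing to a subsequence, $f_n(x_n)$ tends to its lower limit $\ell$ and $d(x,x_n)\to h$. We may assume $\ell<f(x)$. Then $x$ does not minimize $f$, again by Lemma~\ref{lem:free}.

\textit{Step 1 (The radial profile).}
Define
\[
\varphi(r)=\inf_{B_r(x)}f,\qquad r\ge0.
\]
This function is nonincreasing, has an affine minorant and satisfies $\varphi(0)=f(x)$. The sets $B_r(x)\cap\{f\le c\}$ are bounded, closed and convex. Applying the intersection property with decreasing $c$ shows that $\varphi(r)$ is attained whenever it is finite. Applying it with decreasing $r$ shows that $\varphi$ is right-continuous, and hence lsc.

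\textit{Step 2 ($\varphi$ takes no value in the interval $(\ell,f(x))$).}
The argument is a one-dimensional relative of the mean value inequalities of proximal analysis \cite{CLSW}. Suppose that $\ell<\varphi(r_1)<f(x)$, and choose $\eta>0$ with $\varphi(r_1+\eta)>\ell$. We have $\psi(u)\ge u\psi(\eta)/\eta$ for $u\ge\eta$. So we can fix $\lambda>0$ small enough that
\begin{equation}\label{eq:lambda}
\varphi(\rho)+\tfrac1\lambda\psi(\rho-r_1)>\varphi(r_1)\qquad\text{for all }\rho\ge r_1+\eta.
\end{equation}
For $s\in[0,r_1]$ consider
\[
\Phi_s(\rho)=\varphi(\rho)+\tfrac1\lambda\psi(\rho-s),\qquad\rho\ge s.
\]
Superadditivity of $\psi$ and \eqref{eq:lambda} give $\Phi_s(\rho)>\Phi_s(r_1)$ for $\rho\ge r_1+\eta$. Thus $\Phi_s$ attains a finite minimum, and all its minimizers lie in $[s,r_1+\eta]$.

If $s$ minimized $\Phi_s$ for every $s\in[0,r_1]$, we would have $\varphi(s)\le\varphi(\rho)+\psi(\rho-s)/\lambda$ for $0\le s\le\rho\le r_1$. Dividing $[0,r_1]$ into $k$ equal parts would give
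\[
f(x)=\varphi(0)\le\varphi(r_1)+\tfrac k\lambda\psi(r_1/k)\to\varphi(r_1)\qquad(k\to\infty),
\]
which is false. Hence some $\Phi_s$ has a minimizer $\rho\in(s,r_1+\eta]$.

Let $p$ minimize $f$ on $B_\rho(x)$. Then $f(p)=\varphi(\rho)>\ell$. Also $d(x,p)=\rho$, since otherwise $\Phi_s$ would be smaller at $\max\{s,d(x,p)\}$ than at $\rho$. Let $y\in[p,x]$ satisfy $d(x,y)=s$. Every $w\in\HH$ belongs to $B_{s+d(y,w)}(x)$, so
\[
f(w)+\tfrac1\lambda\psi(d(y,w))\ge\Phi_s\bigl(s+d(y,w)\bigr)\ge\Phi_s(\rho)=f(p)+\tfrac1\lambda\psi(d(p,y)).
\]
Since $d(p,y)=\rho-s>0$ and $\psi$ is strictly increasing, taking the infimum over $w$ contradicts \eqref{eq:test}.

\textit{Step 3 (Conclusion).}
The number $r_0=\inf\{r\colon\varphi(r)<f(x)\}$ is finite because $x$ is not a minimizer. By Step~2 we have $\varphi(r)\le\ell$ for $r>r_0$. Right-continuity gives $\varphi(r_0)\le\ell$, and so $r_0>0$. Let $p$ minimize $f$ on $B_{r_0}(x)$. Then $p$ is a point of $\{f<f(x)\}$ nearest to $x$, with $d(x,p)=r_0$ and $f(p)\le\ell$. If $f(x)<\infty$, this is \eqref{eq:drop}.

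If $f(x)=\infty$, every point of $\dom f$ has distance at least $r_0$ from $x$. For $\lambda<1$, inequalities \eqref{eq:coercive} and \eqref{eq:test} then give
\[
f_1(x)+\bigl(\tfrac1\lambda-1\bigr)\psi(r_0)\le f_\lambda(x)\le\ell+\tfrac1\lambda\psi(\theta r_0).
\]
This fails for small $\lambda$, so this case does not occur.
\end{proof}

\section{Quasiconvex limits and tree-like spaces}\label{sec:tree}

We call $\HH$ \emph{asymptotically tree-like} if
\[
d(y,x_n)-d(x,x_n)\to d(x,y)\qquad\text{whenever }x_n\weakto x\text{ and }y\in\HH.
\]
Locally compact Hadamard spaces have this property, and so do complete $\mathbb R$-trees. Indeed, if it failed in a tree, infinitely many segments $[x,x_n]$ would pass through a common point $z\in[x,y]\setminus\{x\}$. Then $d(z,x_n)=d(x,x_n)-d(x,z)$ for these $n$, contrary to weak convergence.

A product of two Hadamard spaces, each with more than one point, has the property only if it is locally compact. To see this, let $x_n\weakto x$ in one factor with $d(x,x_n)\to h>0$, and take $a\ne b$ in the other. Then $(x_n,a)\weakto(x,a)$, while the distance from $(x,b)$ to $(x_n,a)$ tends to $\sqrt{h^2+d(a,b)^2}<h+d(a,b)$.

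A kernel is \emph{doubling} if $\sup_{r>0}\psi(2r)/\psi(r)<\infty$, and \emph{doubling at infinity} if the supremum over $r\ge1$ is finite.

\begin{theorem}\label{thm:tree}
Let $\HH$ be a Hadamard space and $\psi$ a kernel which is doubling at infinity. The following are equivalent:
\begin{itemize}
\item[{\rm i)}] Whenever $f\in Q(\HH)$ is nonnegative and $f_n$ are quasiconvex functions satisfying \eqref{E}, we have $f_n\moscoTo f$.
\item[{\rm ii)}] $\HH$ is asymptotically tree-like, or $\psi$ is not doubling.
\end{itemize}
If {\rm ii)} fails, there is a counterexample to {\rm i)} in which the $f_n$ are lsc and take their values in a fixed three-point subset of $[0,1]$.
\end{theorem}

In particular, for Moreau envelopes, i) holds exactly on the asymptotically tree-like spaces.

\begin{proof}
\textit{Step 1 (Failure of {\rm i)} implies failure of {\rm ii)}).}
Since (M2) always holds, we may assume that $x_n\weakto x$, $d(x,x_n)\to h$ and $f_n(x_n)\to\ell<b:=f(x)$. By Theorem~\ref{thm:drop}, $j_f(x)>0$. So $b<\infty$, and the set $\{f<b\}$ has a point $p$ nearest to $x$, with $0\le f(p)\le\ell$.

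Let $0<r\le d(p,x)$, take $y\in[p,x]$ with $d(p,y)=r$, and put $\lambda=\psi(r)/b$. If $d(y,w)<r$, then $d(x,w)<d(x,p)$ and hence $f(w)\ge b$. If $d(y,w)\ge r$, then $\psi(d(y,w))/\lambda\ge b$. Since $f\ge0$, it follows that $f_\lambda(y)\ge b$. Now \eqref{eq:test} yields
\begin{equation}\label{eq:doubling}
\psi(\theta r)\ge(1-\ell/b)\,\psi(r),\qquad0<r\le d(p,x).
\end{equation}
This excludes $\theta=0$. By the last assertion of Lemma~\ref{lem:test}, $\HH$ is not asymptotically tree-like.

Choose $k$ with $\theta^k\le1/2$. Iterating \eqref{eq:doubling} gives $\psi(r/2)\ge(1-\ell/b)^k\psi(r)$ for small $r$. The continuous function $\psi(2r)/\psi(r)$ is thus bounded near $0$ as well as near $\infty$, so $\psi$ is doubling.

\textit{Step 2 (Transversal segments).}
Suppose now that $\HH$ is not asymptotically tree-like. After passing to a subsequence, we have $x_n\weakto x$ and $d(x,x_n)\to h$, and the nonnegative $1$-Lipschitz function
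\[
g(y)=\liminf_n d(y,x_n)
\]
satisfies $g(y_0)<h+\kappa\,d(x,y_0)$ for some $y_0\in\HH$ and $\kappa\in(0,1)$. Ekeland's variational principle \cite{Ekeland}, valid for lsc functions bounded below on a complete metric space, provides $p\in\HH$ such that
\[
g(p)+\kappa\,d(p,y_0)\le g(y_0)\qquad\text{and}\qquad g(y)\ge g(p)-\kappa\,d(p,y)\quad\text{for all }y\in\HH.
\]
As $g(x)=h$, the first inequality shows that $p\ne x$. Pass to a subsequence with $d(p,x_n)\to g(p)$. Lower limits do not decrease along subsequences, so
\[
\liminf_n\bigl(d(y,x_n)-d(p,x_n)\bigr)\ge-\kappa\,d(p,y)\qquad\text{for all }y\in\HH.
\]
For $q\in[p,x_n]$ the triangle inequality gives
\[
d(y,x_n)\le d(y,q)+d(p,x_n)-d(p,q)\le2d(y,q)+d(p,x_n)-d(p,y).
\]
With $\tau=(1-\kappa)/2$ we conclude that
\begin{equation}\label{eq:transversal}
\liminf_n d(y,[p,x_n])\ge\tau\,d(p,y)\qquad\text{for all }y\in\HH.
\end{equation}

\textit{Step 3 (The counterexample).}
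Suppose in addition that $\psi$ is doubling. Then there is $\delta\in(0,1)$ with $\psi(\tau r)\ge\delta\psi(r)$ for all $r\ge0$. Define
\[
f_n(w)=\begin{cases}0,&w=p,\\1-\delta,&w\in[p,x_n]\setminus\{p\},\\1,&\text{otherwise},\end{cases}
\qquad
f(w)=\begin{cases}0,&w=p,\\1,&\text{otherwise}.\end{cases}
\]
All sublevel sets of these functions are closed and convex. With $a=\psi(d(p,y))/\lambda$ we have
\[
f_\lambda(y)=\min\{a,1\},\qquad
f_{n,\lambda}(y)=\min\bigl\{a,\;1-\delta+\tfrac1\lambda\psi\bigl(d(y,[p,x_n])\bigr),\;1\bigr\}.
\]
By \eqref{eq:transversal}, the lower limit of the middle term is at least $1-\delta+\delta a\ge\min\{a,1\}$. Hence \eqref{E} holds. But $f_n(x_n)\le1-\delta<1=f(x)$, so (M1) fails.
\end{proof}

The function $\psi(r)=r^2e^{-1/r}$, with $\psi(0)=0$, has second derivative $(2+2/r+1/r^2)e^{-1/r}>0$. It is a kernel which is doubling at infinity but not doubling. Theorem~\ref{thm:tree} and Lemma~\ref{lem:easy} therefore give a quasiconvex version of Theorem~\ref{thm:known} with no restriction on the space.

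\begin{corollary}
Let $f,f_n$ be nonnegative proper lsc quasiconvex functions on a Hadamard space. Then $f_n\moscoTo f$ if and only if \eqref{E} holds for the kernel $\psi(r)=r^2e^{-1/r}$.
\end{corollary}

\section{Arbitrary sequences and flat extensions}\label{sec:flat}

From now on $\psi(r)=r^2/2$. We say that $\HH$ has the \emph{flat extension property} if the following holds. Whenever $x_n\weakto x$ with $d(x,x_n)\to h>0$, and whenever $p\ne x$ and $R,\varepsilon>0$, there is $y\in\HH$ with
\begin{equation}\label{eq:flat}
d(x,y)=R,\qquad d(p,y)\ge d(p,x)+R-\varepsilon,\qquad\liminf_n d(y,x_n)^2\le R^2+h^2+\varepsilon.
\end{equation}
The condition is vacuous on locally compact spaces. In a Hilbert space it holds with $y=x+R(x-p)/\|x-p\|$.

Sets are said to Mosco-converge if their indicator functions do. They converge in the sense of Frol\'ik--Wijsman if their distance functions converge pointwise, which is \eqref{E} for the indicator functions. For closed convex sets the two notions agree \cite[Corollary 3.4]{BMS}.

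\begin{theorem}\label{thm:flat}
For a Hadamard space $\HH$ the following are equivalent:
\begin{itemize}
\item[{\rm i)}] Whenever $f\in\Gamma_0(\HH)$ and $f_n$ are arbitrary functions satisfying \eqref{E}, we have $f_n\moscoTo f$.
\item[{\rm ii)}] Every sequence of closed sets which converges to a closed ball in the sense of Frol\'ik--Wijsman also Mosco-converges to it.
\item[{\rm iii)}] $\HH$ has the flat extension property.
\end{itemize}
\end{theorem}

\begin{proof}
Statement ii) is a special case of i).

\textit{Step 1 ({\rm ii)} implies {\rm iii)}).}
Let $x_n,x,h,p,R,\varepsilon$ be as in the definition, and put $D=d(p,x)$. For $0<\eta<D$ consider
\[
C=B_{D-\eta}(p),\qquad A_n=C\cup\{x_n\}.
\]
Since $x\notin C$, the sets $A_n$ do not Mosco-converge to $C$. By ii) there is $w\in\HH$ with $m:=\liminf_n d(w,x_n)<d(w,C)$. Writing $S=d(x,w)$ and using \eqref{eq:opial}, we obtain
\[
\sqrt{S^2+h^2}\le m<d(p,w)-D+\eta\le S+\eta.
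\]
In particular $h^2<2S\eta+\eta^2$, so $S\ge R$ if $\eta$ is small enough. Put $t=R/S$ and $y=(1-t)x+tw$. Then $d(x,y)=R$ and
\[
d(p,y)\ge d(p,w)-(S-R)\ge D+R-\eta.
\]
Furthermore, \eqref{eq:cat} gives
\[
\liminf_n d(y,x_n)^2\le(1-t)h^2+t(S+\eta)^2-t(1-t)S^2\le h^2+(R+\eta)^2.
\]
For small $\eta$ this proves \eqref{eq:flat}.

\textit{Step 2 (A lower bound for the envelopes).}
Let $f\in\Gamma_0(\HH)$, $x\in\HH$ and $\nu>0$. Let $p$ be the minimizer of $f+d(x,\cdot)^2/(2\nu)$, and put $\sigma=d(p,x)/\nu$. The variational inequality \cite[Lemma 2.2.23]{b2014} states that
\begin{equation}\label{eq:vi}
f(w)\ge f_\nu(x)+\frac{d(p,w)^2-d(x,w)^2}{2\nu}\qquad\text{for all }w\in\HH.
\end{equation}
By \eqref{eq:quad}, the right-hand side is a $\sigma$-Lipschitz function of $w$. Since $r^2/(2\lambda)-\sigma r\ge-\lambda\sigma^2/2$, it follows that
\begin{equation}\label{eq:lower}
f_\lambda(y)\ge f_\nu(x)+\frac{d(p,y)^2-d(x,y)^2}{2\nu}-\frac{\lambda\sigma^2}2\qquad(y\in\HH,\ \lambda>0).
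\end{equation}

\textit{Step 3 ({\rm iii)} implies {\rm i)}).}
By Lemma~\ref{lem:free} only (M1) needs proof. We may assume that $x_n\weakto x$, $f_n(x_n)\to\ell$, $d(x,x_n)\to h>0$, and that $x$ does not minimize $f$. Take $\nu,p,\sigma$ as in Step~2. Then $p\ne x$ by \eqref{eq:vi}.

For $\lambda>\nu$ choose $y$ as in \eqref{eq:flat} with $R=(\lambda-\nu)\sigma$, so that $d(p,x)+R=\lambda\sigma$. Combining \eqref{eq:direct} with \eqref{eq:lower} and letting $\varepsilon\to0$, we arrive at
\[
\ell\ge f_\nu(x)+\frac{(\lambda-\nu)\sigma^2}2-\frac{(\lambda-\nu)^2\sigma^2+h^2}{2\lambda}\ge f_\nu(x)-\frac{h^2}{2\lambda}.
\]
Letting $\lambda\to\infty$ and then $\nu\to0$ gives $\ell\ge f(x)$.
\end{proof}

\begin{remark}
On $\ell^2$, statement i) does not extend to any nonconvex limit $f$. Indeed, suppose that $x=(1-t)a+tb$ and $c:=(1-t)f(a)+tf(b)<f(x)$. Put $x_n=x+\|a-b\|e_n$, and let $f_n$ agree with $f$ except that $f_n(x_n)=\min\{f(x_n),c\}$. Averaging the competitors $a$ and $b$ gives
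\[
f_\lambda(y)\le c+\tfrac1{2\lambda}\bigl(\|y-x\|^2+t(1-t)\|a-b\|^2\bigr)\le c+\tfrac1{2\lambda}\lim_n\|y-x_n\|^2.
\]
Hence \eqref{E} holds, whereas (M1) fails.
\end{remark}

We can now fill in the last entry of the table.

\begin{corollary}\label{cor:compact}
Condition \eqref{E} implies $f_n\moscoTo f$ for arbitrary $f_n$ and all nonnegative $f\in Q(\HH)$ if and only if the Hadamard space $\HH$ is locally compact.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:free}. Conversely, by Theorems~\ref{thm:tree} and~\ref{thm:flat}, the implication forces $\HH$ to be asymptotically tree-like and to have the flat extension property. If $x_n\weakto x$ with $d(x,x_n)\to h>0$, these give $(R+h)^2\le R^2+h^2+\varepsilon$ for all $R,\varepsilon>0$, which is absurd. So every weakly convergent sequence converges in the metric.
\end{proof}

The remaining two corollaries show that the flat extension property is restrictive. Recall that $\HH$ is \emph{Gromov hyperbolic} if there is $\delta\ge0$ with the following property \cite[Chapter III.H]{BH}: for all $x,y,z$, the points of $[x,y]$ and $[x,z]$ at a common distance $t\le\frac12(d(x,y)+d(x,z)-d(y,z))$ from $x$ are at most $\delta$ apart.

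\begin{corollary}\label{cor:hyperbolic}
A Gromov hyperbolic Hadamard space satisfies the statements of Theorem~\ref{thm:flat} if and only if it is locally compact.
\end{corollary}

\begin{proof}
Suppose that $\HH$ has the flat extension property and is not locally compact. Choose $x_n\weakto x$ with $x_n\ne x$ and $d(x,x_n)\to h>0$.

We first show that there are such sequences with arbitrarily large $h$. Fix $R>0$ and put $N_0=\mathbb N$. Given an infinite set $N_{k-1}$, choose $n_k\in N_{k-1}$ with $n_k\ge k$. Apply \eqref{eq:flat} to the subsequence indexed by $N_{k-1}$, with $p=x_{n_k}$ and $\varepsilon=1/k$. This gives a point $y_k$ and an infinite set $N_k\subset N_{k-1}$ such that $d(y_k,x_n)^2\le R^2+h^2+2/k$ for $n\in N_k$. For $k<l$, inequality \eqref{eq:quad} and $d(x,y_k)=d(x,y_l)=R$ yield
\[
2d(x,x_{n_l})\,d(y_k,y_l)\ge d(x_{n_l},y_l)^2-d(x_{n_l},y_k)^2\ge2Rh-o(1)
\]
as $k\to\infty$, uniformly in $l$. A tail of the bounded sequence $y_k$ is therefore $R/2$-separated. Along a suitable weakly convergent subsequence, its distance to the weak limit tends to a number at least $R/4$.

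We may thus assume $h>4\delta$. Apply \eqref{eq:flat} with $R=h$, any $p\ne x$ and small $\varepsilon$. Since $(2-\sqrt2)/2>1/4$, infinitely many $n$ satisfy
\[
\tfrac12\bigl(d(x,y)+d(x,x_n)-d(y,x_n)\bigr)>h/4.
\]
The point $z\in[x,y]$ with $d(x,z)=h/4$ then satisfies $\liminf_n d(z,x_n)\le\delta+3h/4<h$. This contradicts \eqref{eq:opial}.
\end{proof}

For a Hadamard space $X$, let $L^2([0,1],X)$ be the space of measurable maps with separable range and finite distance from the constant maps, where $d(u,v)^2=\int_0^1d(u(t),v(t))^2\,dt$. It is a Hadamard space whose geodesics are formed pointwise \cite[Section 3]{Sturm}. We identify $X$ with the set of constant maps.

\begin{corollary}\label{cor:L2}
Let $X$ be a Hadamard space with more than one point and $\HH=L^2([0,1],X)$. Then $\HH$ is not asymptotically tree-like. It satisfies the statements of Theorem~\ref{thm:flat} if and only if $X$ is isometric to a Hilbert space.
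\end{corollary}

\begin{proof}
\textit{Step 1 (Oscillating maps).}
Let $a_1,\dots,a_k\in X$ be not all equal, and let $c\in X$ minimize the strongly convex function $F=\frac1k\sum_i d(\cdot,a_i)^2$ on $X$. Let $u_n$ be the $1/n$-periodic map taking the values $a_1,\dots,a_k$ on consecutive intervals of length $1/(kn)$. Averaging of periodic functions against the integrable functions $d(w(\cdot),a_i)^2$ gives, for every $w\in\HH$,
\[
d(w,u_n)^2\to\frac1k\sum_i d(w,a_i)^2=\int_0^1F(w(t))\,dt.
\]
Hence $u_n\weakto c$ and $d(c,u_n)^2\to F(c)>0$. So $\HH$ is not locally compact. Being the product of $L^2([0,\frac12],X)$ and $L^2([\frac12,1],X)$, it is not asymptotically tree-like.

If $X$ is a Hilbert space, then so is $\HH$, and the flat extension property holds. Assume conversely that $\HH$ has this property. Applied to $u_n$, it gives, for $p\in X\setminus\{c\}$ and $R,\varepsilon>0$, a map $w\in\HH$ with
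\begin{equation}\label{eq:osc}
d(c,w)=R,\qquad d(p,w)\ge d(p,c)+R-\varepsilon,\qquad\frac1k\sum_i d(w,a_i)^2\le R^2+F(c)+\varepsilon.
\end{equation}

\textit{Step 2 (Approximate reflections).}
We claim that for all $q,b\in X$ there are $q_j\in X$ with $\frac12q+\frac12q_j\to b$. We may assume $q\ne b$. Approximating $b$ by interior points of $[q,b]$, we may also assume that $b$ is the midpoint of two distinct points $a_1,a_2$. Then $c=b$ by \eqref{eq:cat}.

Apply \eqref{eq:osc} with $p=q$, $R=d(q,b)$ and $\varepsilon<2R$. By \eqref{eq:cat} in $\HH$,
\[
d\bigl(b,\tfrac12q+\tfrac12w\bigr)^2\le R^2-\tfrac14(2R-\varepsilon)^2\le R\varepsilon.
\]
Therefore $d(b,\frac12q+\frac12w(t))^2\le R\varepsilon$ for some $t$, which proves the claim.

\textit{Step 3 (Equality in \eqref{eq:cat}).}
Let $a\ne a'$ in $X$ have midpoint $b$, and let $q\in X\setminus\{b\}$. Put $\alpha=d(a,b)$ and $R=d(q,b)$. Choose $q_j$ with $b_j:=\frac12q+\frac12q_j\to b$. Since $d(q_j,b_j)=d(q,b_j)$, we have $d(q_j,b)\to R$.

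Let $F_j$ and $c_j$ be the function and minimizer from Step~1 for the four points $a,a',q,q_j$. By \eqref{eq:cat},
\[
d(c_j,b)^2+\alpha^2+d(q,b_j)^2\le2F_j(c_j)\le2F_j(b)\to\alpha^2+R^2.
\]
Thus $c_j\to b$ and $2F_j(c_j)\to\alpha^2+R^2$. For large $j$, apply \eqref{eq:osc} with $p=q_j$ and $\varepsilon=1/j$. We obtain $w_j\in\HH$ with $d(w_j,b)\to R$ and $d(w_j,q_j)\to2R$. Subtracting $d(w_j,q_j)^2$ from four times the last inequality in \eqref{eq:osc} leaves
\[
d(w_j,a)^2+d(w_j,a')^2+d(w_j,q)^2\le2R^2+2\alpha^2+o(1).
\]
By \eqref{eq:cat}, the first two terms add up to at least $2d(w_j,b)^2+2\alpha^2$. Hence $w_j\to q$, and in the limit
\[
d(q,a)^2+d(q,a')^2=2d(q,b)^2+\tfrac12d(a,a')^2.
\]
This identity is trivial if $q=b$ or $a=a'$. It follows that for all $o,z\in X$ the function $d(\cdot,o)^2-d(\cdot,z)^2$ is midpoint-affine along geodesics, and hence affine by continuity.

\textit{Step 4 (The linear structure).}
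We conclude with a classical construction. Fix $o\in X$ and set
\[
K_x(z)=\tfrac12\bigl(d(x,o)^2+d(z,o)^2-d(x,z)^2\bigr)=K_z(x).
\]
By Step~3 the map $x\mapsto K_x$ is affine along geodesics. Its image is therefore a convex set of functions containing $K_o=0$. Every element of its linear span $V$ has the form $s(K_x-K_z)$ with $s\ge0$.

By symmetry, $\langle K_x,K_z\rangle=K_x(z)$ extends to a well-defined bilinear form on $V$. Since $\langle K_x-K_z,K_x-K_z\rangle=d(x,z)^2$, this form is an inner product. It identifies $X$ with a complete convex subset of $V$ containing $0$. By Step~2 and completeness, $2b-q\in X$ for all $q,b\in X$. Hence $X$ is a complete linear subspace of $V$, that is, a Hilbert space.
\end{proof}

\end{document}
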